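# Order-Optimal Design of Undirected Networks Against All-Pairs Vitality Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In the all-pairs vitality maximization problem (VIMAX) of Paul and Martonosi, an attacker removes vertices to force flow through a key vertex. We determine, up to constant factors, how well a connected undirected network can protect all of its vertices from this attack. In every such network with $n$ vertices and edge capacities at least one, removing at most $m\ge2$ vertices gives some vertex vitality
$$\Omega\Big(n\cdot\min\big\{\sqrt{m/\log m},\ n^{1/3}\big\}\Big).$$
We construct unit capacity networks that match this bound, including the logarithm. We also find the exact order when the designer may use at most $dn$ edges, for every $d\ge2$, and the order up to logarithmic factors when the network must be $r$-connected. Against unlimited removals the optimal order is $n^{4/3}$. Every network attaining it has high-degree hubs and a small vertex set whose removal breaks a quarter of the network into small pieces.

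## 1 Introduction

Network disruption models are used both to plan attacks on illicit organizations and to assess the safety of infrastructure. In the classical models, an attacker reduces a maximum flow [17], lengthens a shortest path [11], or forces all source-sink paths through a given edge [5, 6].

Paul and Martonosi [14], building on Martonosi et al. [12], study a different objective. The *all-pairs vitality* of a vertex is the amount of maximum flow, summed over all pairs of other vertices, that is lost when the vertex is deleted. VIMAX asks which vertices should be removed to make the vitality of a key vertex as large as possible. High vitality may expose a hidden member of an organization or overload a junction. Paul and Martonosi prove that the problem is NP-hard, and their experiments show that a few removals can multiply vitality many times over. They propose the design of networks that withstand such attacks as a direction for research.

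We solve this design problem, up to constant factors, for undirected networks, which are the setting of the experiments in [12, 14]. Protecting one vertex is trivial, since a leaf has vitality zero. We therefore ask the designer to protect every vertex, and we define the *vulnerability* of a network to be the optimal value of VIMAX at its worst key vertex.

Trees and complete graphs both have vulnerability of order $n^2$ under unit capacities. Against unlimited removals, we show that every regular graph has vulnerability $\Omega(n^{3/2})$, while the optimum over all networks is $\Theta(n^{4/3})$. It is attained by a clique of about $n^{2/3}$ hubs with the other vertices attached as leaves. Against $m\le n^{2/3}\log n$ removals, the optimum is $\Theta(n\sqrt{m/\log m})$, and our construction uses hubs at $\Theta(\log m)$ different scales. The lower bounds guarantee that VIMAX reaches these levels at some vertex of every connected undirected network with capacities at least one.

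Section 2 reviews related work. Section 3 gives definitions and states the results. Section 4 proves the lower bounds, and Section 5 presents the constructions. Section 5 also shows that the removal limit $m\approx\sqrt n$ used in [14] loses almost all of the optimum on a range of large random graphs. Section 6 lists open problems.

## 2 Literature review

We first discuss attacks on a given network, and then the design of networks that resist attack.

### 2.1 Diversion and Vitality

Network diversion was introduced by Curet [6] and studied further by Cullenbine et al. [5] and Bentert et al. [2]. It concerns the cost of forcing flow through a target, without regard to the volume of that flow. All-pairs vitality measures the volume. It is the flow centrality of Freeman et al. [9]. Ausiello et al. [1] give algorithms for computing its single-pair version.

The closest work is [12, 14]. Both papers compute vitality with Gomory–Hu trees [10], and both use small cuts to identify vertices whose removal cannot help the attacker. We use these tools to show that a good attack must exist. We know of no earlier bounds on the smallest vulnerability that a network can have.

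### 2.2 Robust Network Design

The forwarding index of Chung et al. [4] measures the largest vertex load under a routing chosen by the designer, with no removals. Dziubiński and Goyal [7] study design against an attacker who wants to disconnect the network. Waniek et al. [16] study how a leader can hide from centrality analysis.

Core-periphery networks are known to be optimal for other objectives. Peixoto and Bornholdt [15] obtain them by optimizing resistance to random failure. Bloch et al. [3] show that a core with pendant leaves is one of two optimal forms in a hide-and-seek game. Our simplest construction has this familiar shape. Our contributions are its optimality for vitality, the construction with several scales, and the matching lower bounds.

## 3 Design framework

### 3.1 Definitions

A *network* is a connected, simple, undirected graph $G=(V,E)$ with $n\ge3$ vertices and a capacity of at least $1$ on every edge. The capacity bound only fixes the unit of flow. Let $z_{st}(G)$ be the maximum $s$-$t$ flow value. Following [14], for any capacitated graph, connected or not, put
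$$\mathcal L_k^{st}(G)=z_{st}(G)-z_{st}(G-k),\qquad \mathcal L_k(G)=\sum_{s,t}\mathcal L_k^{st}(G),$$
where the sum is over ordered pairs of distinct vertices other than $k$. The *vulnerability* of $G$ to $m$ removals is
$$\mathcal V_m(G)=\max\{\mathcal L_k(G-S):\ S\subseteq V,\ |S|\le m,\ k\in V\setminus S\}.$$
Thus $\mathcal V_n$ corresponds to unlimited removals.

We write $\Gamma(X)$ for the set of vertices outside $X$ with a neighbor in $X$, and $e(X,Y)$ for the number of edges between disjoint sets $X$ and $Y$. A network is *$r$-connected* if $n>r$ and it stays connected after any removal of fewer than $r$ vertices. Logarithms are natural. Implied constants are absolute unless stated otherwise.

### 3.2 Main Results

The first theorem gives the trade-off between the number of edges, the number of removals and vulnerability.

**Theorem 1.** *Let $n\ge3$, $2\le m\le n$ and $d\ge2$, and put*
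$$\Phi=n\cdot\min\left\{\sqrt{\frac m{\log m}}+\frac md,\ \ n^{1/3}+\sqrt{\frac nd}\right\}.$$
*Every network with $n$ vertices and at most $dn$ edges has $\mathcal V_m=\Omega(\Phi)$. Some unit capacity network with $n$ vertices and at most $dn$ edges has $\mathcal V_m=O(\Phi)$.*

Taking $d=n$ removes the edge limit and gives the formula in the abstract. The second theorem gives the cost of requiring redundancy.

**Theorem 2.** *Let $n\ge3$, $2\le m\le n$ and $1\le r<n$. Let $\rho$ be the infimum of $\mathcal V_m$ over $r$-connected networks with $n$ vertices, and put*
$$\Psi=n\Big(r+\min\big\{\sqrt m,\ (nr^2)^{1/3}\big\}\Big).$$
*Then $\rho=\Omega(\Psi/\sqrt{\log n})$ and $\rho=O(\Psi\log n)$. When $m=n$:*

- *$\rho=\Theta(n^{4/3}r^{2/3})$ for $r\le n^{1/4}$;*
- *$\rho=\Omega(n^{3/2})$ and $\rho=O(n^{3/2}\log n)$ for $n^{1/4}\le r\le\sqrt n\log n$;*
- *$\rho=\Theta(nr)$ for $r\ge\sqrt n\log n$.*

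*All upper bounds hold with unit capacities.*

The third theorem shows that optimal networks must have hubs and must be easy to break apart.

**Theorem 3.** *(a) A network with minimum degree $\delta$ and maximum degree $\Delta$ has $\mathcal V_n=\Omega(n^{3/2}\sqrt{\delta/\Delta})$.*

*(b) Fix $K>0$, and let $G$ be a network with $\mathcal V_n(G)\le Kn^{4/3}$ and $n$ sufficiently large. With implied constants depending on $K$:*

- *the average degree of $G$ is $O(n^{1/3}\log n)$;*
- *$\Omega(n^{2/3})$ vertices have degree $\Theta(n^{2/3})$;*
- *removing some set of $O(n^{2/3}\log n)$ vertices leaves at least $n/4$ vertices in components of size $O(n^{1/3})$.*

## 4 Structural Properties of Robust Networks

Small vitality forces a network to be sparse, and a sparse network contains a moderately large set with few neighbors. If the attacker removes all but one of those neighbors, the remaining one becomes highly vital unless the rest of the network has fallen apart. We show that the network can avoid all such attacks only if it has vertices of high degree. Those vertices are themselves highly vital.

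### 4.1 Small Vitality Forces Sparsity

**Lemma 4.** *Let $s,t,k$ be distinct vertices of an undirected graph $G$ with capacities at least $1$.*

*(a) If $X$ is the side of a minimum $s$-$t$ cut of $G$ that does not contain $k$, then $\mathcal L^{st}_k(G)\ge e(k,X)$.*

*(b) If all capacities are $1$ and $X$ is either side of a minimum $s$-$t$ cut of $G-k$, then $\mathcal L^{st}_k(G)\le e(k,X)$.*

*(c) If $s$ and $t$ are both adjacent to $k$, or are connected in $G$ but not in $G-k$, then $\mathcal L^{st}_k(G)\ge1$.*

*Proof.* For (a), deleting $k$ lowers the capacity of the cut by at least $e(k,X)$. For (b), put $k$ on the side opposite $X$. The first case of (c) follows from (a), and in the second case $z_{st}(G)\ge1$ while $z_{st}(G-k)=0$. ∎

We use the Gomory–Hu theorem [10] in the following form. Every capacitated undirected graph has an edge-weighted tree $T$ on the same vertices such that deleting any lightest edge of the $s$-$t$ path in $T$ splits the vertices into the two sides of a minimum $s$-$t$ cut.

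**Lemma 5.** *Let $G$ be a network with $\mathcal L_k(G)\le M$ for all $k$. Then $M\ge n-2$ and $\Delta\le\sqrt{2M}$. Moreover, the vertices have an ordering $v_1,\dots,v_n$ in which, for all $i\le j$, the vertex $v_i$ has at most $3M/j$ neighbors among $v_{j+1},\dots,v_n$. Consequently,*
$$\sum_{i>j}\deg(v_i)\le 3M+6M\log(n/j)\qquad(1\le j\le n).\tag{1}$$

*Proof.* Lemma 4(c) gives $\Delta(\Delta-1)\le M$. Since $\Delta\ge2$, we have $\Delta^2\le2M$.

Take a Gomory–Hu tree $T$ and let $K_0=V$. While $|K_a|\ge2$, delete a lightest edge $f_a$ of the subtree $T[K_a]$. Call the larger part $K_{a+1}$ and the other part $B_a$, breaking ties arbitrarily. When $K_a$ is a single vertex, set $B_a=K_a$ and stop. List the sets $B_a$ in order of decreasing $a$. This orders $V$ so that every $K_a$ is an initial segment.

Let $X_a$ be the side of $T-f_a$ containing $B_a$. It is disjoint from $K_{a+1}$ and defines a minimum cut for every pair in $B_a\times K_{a+1}$. Some vertex outside $X_a$ has a neighbor in $X_a$. Applying Lemma 4(a) to that vertex gives
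$$M\ge2|B_a|\,(|K_{a+1}|-1).\tag{2}$$
With $a=0$ we obtain $M\ge n-2$. This also proves the ordering claim for $j\le2$.

Now let $j\ge3$, $i\le j$ and $v_j\in B_a$. Then $v_i\in K_a$ and $|K_a|\ge j$. Every vertex after $v_j$ lies in $B_a$ or outside $K_a$. Since $|K_{a+1}|\ge\max\{2,j/2\}$, inequality (2) gives $|B_a|\le2M/j$.

For each $b<a$, there are at least $2(j-1)\ge j$ ordered pairs with one end in $B_b$ and the other in $K_{b+1}\setminus\{v_i\}$. By Lemma 4(a), each contributes at least $e(v_i,B_b)$ to the vitality of $v_i$. Different values of $b$ give different pairs, so $e(v_i,V\setminus K_a)\le M/j$. This proves the ordering claim.

Finally, at most $3M$ edges join the first $j$ vertices to the others. At most $\sum_{i>j}3M/i\le3M\log(n/j)$ edges have both ends among the others. This gives (1). ∎

For the rest of this section, $G$ is an $r$-connected network with at most $dn$ edges, where $r=1$ is allowed. Put
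$$M=\mathcal V_m(G),\qquad \tau=\lceil M/n\rceil.$$
Since $M\ge n-2\ge n/3$, we have $M\le n\tau\le4M$. It therefore suffices to bound $\tau$ from below. Taking $j=\lfloor n/2\rfloor$ in (1) gives
$$r\le\delta\le20\tau.\tag{3}$$

In Sections 4.2 and 4.3 we assume that
$$\tau^2\le\varepsilon n,\tag{4}$$
where $\varepsilon\le1/112$ is a sufficiently small absolute constant.

### 4.2 Sets with Few Neighbors

Call a vertex set $A$ a *probe* if $\tau\le|A|\le2\tau$ and $G[A\cup\{x\}]$ is connected for some vertex $x$, called its *root*. The root may lie inside or outside $A$. Let
$$\mu=\min\{|\Gamma(A)|:\ A\text{ is a probe}\}.$$

**Lemma 6.** *Probes exist, and $\mu=O(\tau d)$, $\mu=O(\tau^2\log 2\tau)$ and $\mu\le n/12$.*

*Proof.* We use the standard method of cutting a spanning tree into pieces. Root a spanning tree of $G$. While it has more than $\tau$ vertices, take a deepest vertex $x$ with at least $\tau$ proper descendants. Each subtree at a child of $x$ has at most $\tau$ vertices, so some union of these subtrees has size in $[\tau,2\tau)$. This union is a probe with root $x$. Delete it from the tree and repeat. We obtain
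$$q\ge\frac{n-\tau}{2\tau}\ge\frac n{3\tau}$$
disjoint probes. Their total degree is at most $2dn$, so $\mu\le6\tau d$.

Next take the ordering of Lemma 5 and put $j=\lfloor q/2\rfloor\ge n/(9\tau)$. At least $q/2$ probes avoid $v_1,\dots,v_j$. By (1), their total degree is $O(n\tau\log2\tau)$. Hence $\mu=O(\tau^2\log2\tau)$.

Finally put $j=\lfloor n/100\rfloor$. A vertex $v$ lies in $\Gamma(A)$ for at most $\deg(v)$ of the probes $A$. By (1), some probe has $O(M/q)=O(\tau^2)$ neighbors after $v_j$. Thus $\mu\le n/100+O(\tau^2)$, which is at most $n/12$ when $\varepsilon$ is small enough. ∎

The next lemma shows that removing the neighbors of a probe must break up much of the network.

**Lemma 7.** *Let $A$ be a probe with $|\Gamma(A)|\le m$. There are a set $U\subseteq\Gamma(A)$ and a family of components of $G-U$, called fragments, such that:*

*(i) $U$ and the fragments together contain at least $n/3$ vertices;*

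*(ii) every fragment has at least $r$ neighbors in $U$;*

*(iii) for every $u\in U$, the fragments adjacent to $u$ have total size less than $\tau$.*

*Proof.* Call a component *giant* if it has more than $n/2$ vertices. Suppose that $S\subseteq\Gamma(A)$ and that $G-S$ has a giant component $C$. Put $U=\Gamma(C)\subseteq S$, and take as fragments all components of $G-U$ other than $C$.

Property (ii) holds because the neighbors of a fragment separate it from $C$. For (iii), suppose that the fragments adjacent to $u$ have total size $y>0$. In $G-(U\setminus\{u\})$, deleting $u$ separates them from $C$. Hence $M\ge2|C|y>ny$, and $y<\tau$. It remains to choose $S$ so that (i) holds.

We claim that $G-\Gamma(A)$ has no giant component. Suppose that it has one, and define $C$, $U$ and the fragments as above. The set $A$ is a union of components of $G-\Gamma(A)$ and has fewer than $n/2$ vertices, so it avoids $C\cup U$. Its root $x$ lies in $A\cup\Gamma(A)$, so $x\notin C$. If $x\in U$, then $A$ is covered by fragments adjacent to $x$. Otherwise $A\cup\{x\}$ lies in one fragment. In both cases (ii) and (iii) give $|A|<\tau$, a contradiction.

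Now remove the vertices of $\Gamma(A)$ one at a time. Let $C$ be the last giant component, and let $k\in C$ be the next vertex removed. Put $c=|C|-1$. Every component of $G[C]-k$ has at most $n/2$ vertices, so Lemma 4(c) gives $M\ge c(c-n/2)$. It follows that $c\le n/2+2\tau$, and hence $|C|\le2n/3$. This proves (i). ∎

### 4.3 Hubs Are Necessary

We start from a probe with the fewest neighbors and assemble its fragments into many new probes. None of the new probes can have fewer neighbors, and this forces high degrees in $U$. Write $\operatorname{vol}(U)=\sum_{u\in U}\deg(u)$.

**Proposition 8.** *Assume (4) and $\mu\le m$. There is a set $U$ with*
$$\frac{nr}{4\tau}\le|U|\le\mu\qquad\text{and}\qquad \operatorname{vol}(U)\ge\frac{nr}{1568\,\tau}\,|U|,$$
*whose removal leaves at least $n/4$ vertices in components of size less than $\tau$.*

*Proof.* Apply Lemma 7 to a probe $A$ with $|\Gamma(A)|=\mu$. Since $|U|\le\mu\le n/12$, the fragments $Q$ have total size at least $n/4$. Double counting with (ii) and (iii) gives
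$$\frac{rn}4\le\sum_Q|Q|\,|\Gamma(Q)|\le\tau|U|\le\tau\mu.\tag{5}$$
Only the bound on $\operatorname{vol}(U)$ remains to be proved.

Form $U'\subseteq U$ by keeping each vertex independently with probability $1/r$. Let $Y$ be the total size of the fragments with a neighbor in $U'$. By (ii), $\mathbb E Y\ge(1-e^{-1})n/4\ge n/7$. Therefore
$$\mathbb E\left[Y-\frac{nr}{14}\cdot\frac{\operatorname{vol}(U')}{\operatorname{vol}(U)}\right]\ge\frac n{14}.$$
Fix an outcome in which the bracketed quantity is at least $n/14$. Since $Y\le n$, this outcome has
$$Y\ge n/14\qquad\text{and}\qquad\operatorname{vol}(U')\le14\operatorname{vol}(U)/r.$$

Assign each fragment counted in $Y$ to one of its neighbors in $U'$. For $u\in U'$, let $R_u$ consist of $u$ and its assigned fragments. These sets are disjoint and connected. Each has size at most $\tau$, and their total size is at least $n/14$.

Each $u\in U'$ has a neighbor $x(u)\in A$. For each $x\in A$, greedily combine the sets $R_u$ with $x(u)=x$ into unions of size in $[\tau,2\tau)$, until fewer than $\tau$ vertices are left over. Every such union is a probe with root $x$. In total at most $2\tau^2\le n/28$ vertices are left over, so we obtain at least $n/(56\tau)$ disjoint probes.

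Each new probe has at least $\mu$ neighbors. Summing over the new probes and using (5),
$$\frac{n\mu}{56\tau}\le\operatorname{vol}(U')+\sum_Q|\Gamma(Q)|\le\frac{14\operatorname{vol}(U)}r+\tau\mu.$$
By (4), $\tau\mu\le n\mu/(112\tau)$. Hence $\operatorname{vol}(U)\ge nr\mu/(1568\tau)$, and $\mu\ge|U|$ completes the proof. ∎

### 4.4 The Lower Bounds

*Proof of the lower bounds in Theorems 1 and 2.* There are three cases.

1. If (4) fails, then $\tau=\Omega(\sqrt n)$.
2. If (4) holds and $\mu>m$, then Lemma 6 gives
$$\tau=\Omega\big(\sqrt{m/\log m}+m/d\big).$$
3. If (4) holds and $\mu\le m$, then Proposition 8, with Lemmas 5 and 6, gives
$$\frac{nr}{1568\tau}\le\Delta\le\sqrt{2n\tau}\qquad\text{and}\qquad\frac n{4\tau}\le\mu=O(\tau d).$$
Hence $\tau=\Omega\big((nr^2)^{1/3}+\sqrt{n/d}\big)$.

Since $\Phi\le2n^{3/2}$, each case gives $M=\Omega(\Phi)$. Together with (3), each case also gives $M=\Omega(\Psi/\sqrt{\log n})$. When $m=n$, the second case cannot occur, so $M=\Omega(\Psi)$. ∎

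*Proof of Theorem 3.* Take $m=n$ and $r=1$.

For (a), we may assume (4). Proposition 8 gives $\Delta=\Omega(n/\tau)$, and (3) gives $\delta=O(\tau)$. Thus $\tau^2=\Omega(n\delta/\Delta)$.

For (b), we have $\tau=O(n^{1/3})$, so (4) holds for large $n$. Inequality (1) with $j=1$ bounds the average degree. By Lemma 6, the set $U$ of Proposition 8 has size $O(n^{2/3}\log n)$, so it is the required removal set. It also has size $\Omega(n^{2/3})$ and average degree $\Omega(n^{2/3})$. Since $\Delta\le\sqrt{2M}=O(n^{2/3})$, a constant fraction of its vertices have degree $\Theta(n^{2/3})$. ∎

## 5 Constructing Robust Networks

We give three constructions, all with unit capacities.

### 5.1 A Clique Core

Let $r$ and $g$ be positive integers with $r<n$ and $rg\le n$. Take a clique of $rg$ *hubs*, divided into $g$ groups of size $r$. Distribute the other vertices, called *peripheral*, as evenly as possible among the groups. Join each peripheral vertex to all $r$ hubs of its group. This network is $r$-connected, because every group retains a hub after fewer than $r$ removals.

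**Proposition 9.** *This network has $\mathcal V_n=O(r^2g^2+n^2/g+r^2n)$.*

*Proof.* Fix $S$ and $k$. Each group has at most $w=\lceil n/g\rceil$ peripheral vertices.

Consider any induced subgraph and a peripheral vertex $s$ in it. If $t$ is a hub, then $z_{st}=\deg(s)$, using paths of length at most two. If $t$ is peripheral, then $z_{st}=\min\{\deg(s),\deg(t)\}$, using common hubs or a matching between the two groups. So a pair with a peripheral end contributes at most $1$ to $\mathcal L_k(G-S)$. It contributes only if one of its peripheral ends is in the group of $k$. The total for these pairs is at most $2wn$.

Let $F=G-S-k$ have $j$ hubs, and consider a minimum cut of $F$ between two of them. Let $X$ be a side with at most $j/2$ hubs, and let $s$ be the terminal in $X$. Move out of $X$ all vertices that are not in the group of $s$. This increases neither the number of cut clique edges nor the number of cut peripheral edges, so the cut is still minimum.

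If $X$ now contains $a$ hubs, then
$$aj/2\le a(j-a)\le\deg_F(s)\le j+w.$$
If $k$ is outside the group of $s$, Lemma 4(b) bounds the contribution of the pair by $a\le2+2w/j$. These pairs contribute at most $2j^2+2wj$ in total. Otherwise the contribution is at most $|X|\le r+w$, and there are at most $2r\cdot rg$ such ordered pairs. Their total is $O(r^2n)$. ∎

### 5.2 A Core with Several Scales

The following heuristic explains the second construction. Suppose that we want $m$ removals to cut off at most about $\theta$ leaves whose hubs survive. One suitable design gives each hub $\theta p$ leaves and about $mp$ neighbors in the core, where $p<1$. This needs $n/(\theta p)$ hubs. Each hub is vital to the flows between its neighbors and the other hubs, so its vitality is about $nm/\theta$ for every choice of $p$.

However, a flow between hubs of very different degrees is limited only at the end of lower degree. If we divide the leaves among $\Theta(\log m)$ values of $p$, this load falls by a factor of order $\log m$.

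Formally, let $m$ be at least a large absolute constant $m_0$, and let
$$\sqrt{m/\log m}\le\theta\le n(\log m)^2/m.\tag{6}$$
Put $N=200m$. Let $P$ be the set of powers of $1/2$ in $[m^{-1/12},m^{-1/24}]$, and let $J=|P|=\Theta(\log m)$.

For each $p\in P$, fix an $N$-vertex graph with the properties of the random graph $G(N,p)$ listed in Appendix A. Take $\lfloor n/(J\theta pN)\rfloor$ copies of it, called *blocks of type $p$*. By (6) there is at least one copy. The number $n_p$ of vertices of type $p$ therefore satisfies
$$\frac n{2J\theta p}\le n_p\le\frac n{J\theta p}.\tag{7}$$

Arrange all blocks in a row and join consecutive blocks by perfect matchings. The result is the *core* $H$. Since $\theta p\ge1$, it has at most $n$ vertices. Attach the remaining vertices as leaves, with at most $2\theta p$ leaves at each vertex of type $p$. This is possible because $\sum_p2\theta p\,n_p\ge n$.

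**Proposition 10.** *This graph is connected, has at most $n+200nm/\theta$ edges, and has $\mathcal V_m=O(n\theta)$.*

The proof is in Appendix B.

*Proof of the upper bound in Theorem 1.* Write
$$\tau_1=\sqrt{m/\log m}+m/d,\qquad\tau_2=n^{1/3}+\sqrt{n/d}.$$
The argument does not use $m\le n$. We may assume $m\ge m_0$, because $\mathcal V_m$ is nondecreasing in $m$ and raising $m$ to $m_0$ changes $\Phi$ by at most a constant factor.

Proposition 9 with $r=1$ and $g=\lfloor\min\{n^{2/3},\sqrt{dn}\}\rfloor$ gives vulnerability $O(n\tau_2)$ using at most $g^2/2+n\le dn$ edges. It remains to treat the case $\tau_1\le\tau_2$.

If $\sqrt{n/d}\ge n^{1/3}$, then $m\tau_1\le d\tau_1^2\le4n$. Otherwise $m\tau_1\le\tau_1^3\log m\le8n\log m$. In both cases $\theta=400\tau_1$ satisfies (6) when $m_0$ is large enough. Proposition 10 then gives vulnerability $O(n\tau_1)$ using at most $n+dn/2\le dn$ edges. ∎

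### 5.3 Random Networks

Let $\kappa$ be the absolute constant of Appendix A. The phrase *with high probability* means with probability tending to one as $n\to\infty$.

**Proposition 11.** *Let $D=pn$ satisfy $200\kappa\log n\le D\le n/2$. With high probability, $G(n,p)$ is $\lfloor D/2\rfloor$-connected and satisfies*
$$\mathcal V_m=O\left(nD+\frac{nm\log^2n}D\right)\qquad\text{for all }1\le m\le n.$$

The proof is in Appendix C.

*Proof of the upper bounds in Theorem 2.* If $r\le n^{1/4}$, Proposition 9 with $g=\lfloor(n/r)^{2/3}\rfloor$ gives $\rho=O(n^{4/3}r^{2/3})$.

For any $r$, put $D=2r+200\kappa\sqrt m\log n$. If $n$ is large and $D\le n/2$, Proposition 11 gives
$$\rho=O\big(n(r+\sqrt m\log n)\big).$$
Otherwise the complete graph, whose vulnerability is $(n-1)(n-2)$, gives the same bound.

Use the first bound when $(nr^2)^{1/3}\le\sqrt m$, which implies $r\le n^{1/4}$. Use the second bound in all other cases. ∎

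Paul and Martonosi ask how large the removal limit must be to preserve the quality of solutions. They find $m\approx\sqrt n$ reasonable for their test instances, which are small and have bounded average degree. On larger and denser random graphs, the optimum keeps growing almost linearly in $m$, even for a prescribed key vertex.

**Corollary 12.** *Fix a key vertex $k$, and suppose that $D=pn\ge200\kappa\log n$ and $D^2\le m\le n$. With high probability, the optimal value of VIMAX on $G(n,p)$ with at most $m$ removals is $\Omega(nm/D)$ and $O(nm\log^2n/D)$. In particular, if $D\le n^{1/4}$, the limit $m=\lceil\sqrt n\rceil$ attains only an $O(\log^2n/\sqrt n)$ fraction of the unrestricted optimum.*

*Proof.* The upper bound follows from Proposition 11. For the lower bound, we use the fact that $G(N,p)$ is connected with high probability when $pN\ge2\log N$ [8].

Split $V\setminus\{k\}$ into nearly equal parts $V_1$ and $V_2$. Reveal $G[V_1\cup\{k\}]$, which is connected with high probability. Choose $A\subseteq V_1$ of size $\lfloor m/(6D)\rfloor$ such that $G[A\cup\{k\}]$ is connected.

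Next reveal the edges between $V_1$ and $V_2$. With high probability all degrees are at most $1.1D$, so $|\Gamma(A)|\le m/5$. Then $B=V_2\setminus\Gamma(A)$ has at least $n/4$ vertices. No edge inside $B\cup\{k\}$ has been revealed, so that set is connected with high probability.

After $\Gamma(A)\setminus\{k\}$ is removed, deleting $k$ separates $A$ from $B$. The vitality of $k$ is then at least $2|A||B|=\Omega(nm/D)$. ∎

## 6 Future Work and Conclusions

We have determined, up to constant factors, the smallest vulnerability of a connected undirected network to VIMAX, for every removal limit $m\ge2$ and every edge limit of at least $2n$. Theorem 3 shows that this goal conflicts with classical robustness. A network that is optimal against unlimited vitality attacks can lose a quarter of its vertices to small components after $O(n^{2/3}\log n)$ removals.

Several questions remain open.

- **Directed networks.** Our lower bounds use undirected cuts and components. We do not know whether a strongly connected directed network with capacities at least one can have $\mathcal V_n=o(n^{4/3})$.
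- **Higher connectivity.** Theorem 2 leaves logarithmic gaps for limited removals and for the middle range of $r$.
- **Constants.** We have not optimized the constants, and the construction of Section 5.2 is only asymptotic. Does the smallest value of $\mathcal V_n/n^{4/3}$ converge as $n\to\infty$?

## Appendix A: Properties of Random Graphs

The following properties are standard. We include the calculations for completeness.

**Lemma 13.** *There is an absolute constant $\kappa\ge100$ such that, if $p\le1/2$ and $pN\ge\lambda:=\kappa\log N$, then $G(N,p)$ has the following properties with probability tending to one as $N\to\infty$, uniformly in $p$.*

- **(R1)** *All degrees lie in $[0.9pN,1.1pN]$.*
- **(R2)** *If $|X|\le1/p$, then $|\Gamma(X)|\ge pN|X|/4$.*
- **(R3)** *If $X,Y$ are disjoint, $|X|\ge\kappa/p$ and $|Y|\ge N/3$, then $e(X,Y)\ge N$.*
- **(R4)** *If $|S|\le N/100$, then fewer than $\kappa/p$ vertices outside $S$ have more than $pN/10$ neighbors in $S$.*
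- **(R5)** *If $X,Y$ are disjoint and $|X|,|Y|\ge\lambda/p$, then $e(X,Y)\ge p|X||Y|/2$.*
- **(R6)** *If $1\le|X|\le\lambda/p$, then $X$ spans at most $3\lambda(|X|-1)$ edges.*

*Proof.* A binomial variable $\xi$ with mean $\nu$ satisfies the Chernoff bounds [13]
$$\Pr[|\xi-\nu|\ge\nu/20]\le2e^{-\nu/1200},\qquad\Pr[\xi\le\nu/2]\le e^{-\nu/8},\qquad\Pr[\xi\ge y]\le2^{-y}\ \ (y\ge6\nu).$$
The first bound gives (R1). For the other properties, write $x=|X|$.

For (R2), $|\Gamma(X)|$ is binomial with mean $(N-x)(1-(1-p)^x)\ge pNx/2$. The failure probability is at most $N^{-\kappa x/16}$, and there are at most $N^x$ sets of size $x$.

For (R3), each of at most $3^N$ pairs fails with probability at most $e^{-\kappa N/24}$.

A failure of (R4) gives disjoint sets $X,S$ with $x\ge\kappa/p$ and $e(X,S)\ge pNx/10$. This threshold is at least ten times the mean. Each of at most $3^N$ pairs therefore fails with probability at most $2^{-\kappa N/10}$.

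For (R5), a pair with sizes $x\le y$ fails with probability at most $N^{-\kappa y/8}$. There are at most $N^{2y}$ pairs with these sizes.

For (R6), a set with $x\ge2$ spans at most $\lambda(x-1)/2$ edges in expectation. It fails with probability at most $2^{-3\lambda(x-1)}\le N^{-\kappa x}$.

All the union bounds tend to zero when $\kappa$ is large enough. ∎

## Appendix B: Proof of Proposition 10

Put $h=\kappa m^{1/12}$, so that $h\ge\kappa/p$ for all $p\in P$. We take $m_0$ large enough for the numerical inequalities below.

By (R1), a vertex of type $p$ has degree at most $1.1pN+2$ in $H$. This is less than both $2pN$ and $N/2$. By (7), the number of edges is at most $n+\sum_pn_p\,pN\le n+200nm/\theta$.

Every component of a block has more than $0.9pN\ge\lambda/p$ vertices, where $\lambda=\kappa\log N$. By (R5), each block is therefore connected, and so is the whole graph $G$.

Fix $S$ with $|S|\le m$ and a vertex $k\notin S$. A leaf has vitality zero, so assume $k\in H$. Put $S'=S\cup\{k\}$ and $F=H-S'$. Note that $|S'|\le N/100$.

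**Cuts of $F$.** Call a subset of $V(F)$ *small* if it has fewer than $h$ vertices in every block. We claim that every cut of $F$ with fewer than $N/2$ edges has a small side.

In each block, the larger part of the cut has at least $N/3$ vertices. By (R3), the other part has fewer than $h$. If two consecutive blocks had their larger parts on opposite sides, their matching would contribute at least $N-|S'|-2h>N/2$ cut edges. So all the larger parts lie on the same side, which proves the claim.

Since all degrees in $F$ are below $N/2$, the claim applies to every minimum cut between two vertices of $F$.

**Pairs containing a leaf.** Every union of components of $F$ is small or has a small complement. If two such unions are small, their union has fewer than $2h$ vertices per block. Its complement is then not small, so the union is small. Since $V(F)$ is not small, some component of $F$ is not small, and its complement $X$ is small.

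Let $B$ be a block of type $p$. If $|X\cap B|>1/p$, then by (R2) a subset of $X\cap B$ of size $1/p$ has at least $N/4$ neighbors in $B$. These all lie in $S'\cup(X\cap B)$, which has fewer than $N/4$ vertices. Thus $|X\cap B|\le1/p$, and (R2) gives
$$|S'\cap B|\ge pN|X\cap B|/4.$$
A vertex of type $p$ and its leaves number at most $3\theta p$. Summing over blocks, $X$ and its leaves have at most $12\theta|S'|/N\le\theta$ vertices.

A pair containing a leaf has maximum flow $0$ or $1$. It contributes to $\mathcal L_k(G-S)$ only if it is connected in $G-S$ and disconnected in $G-S'$. One of its ends must then be a vertex of $X$, a leaf attached to $X$, or a leaf attached to $k$. There are at most $3\theta$ such vertices, so these pairs contribute at most $6n\theta$.

**Pairs in the core.** Leaves do not affect flows between core vertices, so we work in $H-S$.

Call a vertex of $F$ of type $p$ *damaged* if more than $pN/10$ of its neighbors in its own block lie in $S'$. A block with a damaged vertex contains more than $Nm^{-1/12}/10$ vertices of $S'$, so there are at most $h$ such blocks. By (R4), there are at most $h^2$ damaged vertices. An undamaged vertex of type $p$ has degree at least $0.8pN>2h+4$ in $F$. Hence the set
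$$Z=\{v\in V(F):\deg_F(v)\le2h+4\}$$
contains only damaged vertices.

Given a pair of vertices of $F$, choose a minimum cut between them. Let $X$ now denote its small side, and name the terminals $s\in X$ and $t\notin X$. Every $v\in X\setminus\{s\}$ has at least half of its neighbors in $X$, since otherwise moving $v$ would reduce the cut. It has at most $h+2$ neighbors in $X$, so $v\in Z$. Thus $X\subseteq Z\cup\{s\}$.

Call $s$ *exceptional* if it is damaged or has a neighbor in $Z$. There are $O(h^3)$ exceptional vertices. By Lemma 4(b), every pair contributes at most $|X|\le h^2+1$. The pairs with $s$ exceptional therefore contribute
$$O(nh^5)=O(nm^{5/12})=O(n\theta).$$

Suppose that $s$ is not exceptional and has type $p$. Then every edge of $F$ at $s$ crosses the cut, so $\{s\}$ is itself a side of a minimum $s$-$t$ cut. This has two consequences.

First, by Lemma 4(b), the pair contributes at most $1$, and it contributes only if $s$ is adjacent to $k$.

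Second, $\deg_F(t)\ge\deg_F(s)\ge0.8pN$. A vertex of type at most $p/2$ has degree at most $0.55pN+2$, so $t$ has type at least $p$. By (7), there are at most $2n/(J\theta p)$ such vertices $t$.

If $k$ has type $p$, it has at most $1.1pN$ neighbors in its own block and at most two other neighbors in $H$. The remaining ordered pairs therefore contribute at most
$$2\left(1.1pN\cdot\frac{2n}{J\theta p}+2n\right)=O\left(\frac{nm}{\theta\log m}+n\right)=O(n\theta),$$
where the last step uses (6). ∎

## Appendix C: Proof of Proposition 11

Assume (R1)–(R6) with $N=n$ and $\lambda=\kappa\log n$. Then $D\ge200\lambda$.

**Connectivity.** Suppose that removing fewer than $D/2$ vertices leaves a partition into nonempty sets $X,Y$ with $e(X,Y)=0$ and $|X|\le|Y|$. Then $|Y|\ge n/3$, so $|X|<\kappa/p$ by (R3). By (R6), some vertex of $X$ has at most $6\lambda$ neighbors in $X$. Its degree is less than $D/2+6\lambda<0.9D$, contrary to (R1).

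**Reduction to vertices of low degree.** Fix $S$ with $|S|\le m$ and a vertex $k\notin S$. Let $F=G-S-k$ have $n'$ vertices, where we may assume $n'\ge2$. Put
$$Z=\{v\in V(F):\deg_F(v)\le24\lambda\}.$$
We show that
$$\mathcal L_k(G-S)=O(nD+n\lambda|Z|).\tag{8}$$

A minimum cut between two vertices of $F$ has fewer than $n'$ edges. If both of its sides had at least $\lambda/p$ vertices, (R5) would give at least $\lambda n'/4>n'$ cut edges. So its smaller side has fewer than $\lambda/p$ vertices.

Root a Gomory–Hu tree of $F$ at a centroid $o$. Let $s_1,\dots,s_a$ be the children of $o$, and let $X_i$ be the vertex set of the subtree at $s_i$. Each $X_i$ has at most $n'/2$ vertices and is a side of a minimum $s_i$-$o$ cut. Hence $|X_i|<\lambda/p$.

Because this cut is minimum, every vertex of $X_i\setminus\{s_i\}$ has at least half of its neighbors in $X_i$. By (R6), these vertices have total degree at most $12\lambda(|X_i|-1)$ in $F$. Thus
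$$W=\bigcup_i\big(X_i\setminus\{s_i\}\big)$$
has total degree at most $12\lambda|W|$. At least half of $W$ therefore lies in $Z$, so $|W|\le2|Z|$.

A pair with an end $v\in W$ has maximum flow at most $\deg_F(v)+1$ in $G-S$. These pairs contribute $O(n\lambda|Z|)$ in total. Every other pair lies in $\{o,s_1,\dots,s_a\}$. For one of its ends $s_i$, the set $X_i$ is a side of a minimum cut for the pair. By Lemma 4(b), these pairs contribute at most $2n\sum_ie(k,X_i)\le2.2nD$. This proves (8).

**The size of $Z$.** Suppose first that $m\ge n/50$, and put $y=\lceil50\lambda/p\rceil$. By (R5), two disjoint subsets of $Z$ of size $y$ would have at least $25\lambda y$ edges between them. This contradicts the definition of $Z$. So $|Z|<2y=O(\lambda m/D)$.

Suppose instead that $m<n/50$. For any $Z'\subseteq Z$ with $|Z'|\le1/p$, property (R2) gives
$$D|Z'|/4\le|\Gamma(Z')|\le m+1+24\lambda|Z'|.$$
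Since $24\lambda\le D/8$, it follows that $|Z'|\le16m/D<1/(2p)\le\lfloor1/p\rfloor$. So $Z$ has no subset of size $\lfloor1/p\rfloor$, and taking $Z'=Z$ gives $|Z|\le16m/D$.

In both cases, (8) gives the stated bound. ∎
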